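# Paired cover trees answer all approximate anchored queries in linear time in bounded doubling dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A paired tree algorithm compares a query set $Q$ with a reference set $R$ by descending two trees together. This paper studies queries about any fixed number of points, described by distance comparisons, logical connectives and nested quantifiers "there are at least $k$ points". Distances and counts may have a fixed relative error.

Suppose that $Q,R$ have bounded doubling dimension and that their compressed cover trees are given. Then every fixed query with *anchored* comparisons is answered for all points in deterministic time $O(|Q|+|R|)$. This time is independent of the thresholds $k$, the aspect ratio, and the height and imbalance of the trees. A scale-invariant ratio of polynomials in distances with non-negative coefficients is anchored if it depends continuously on the three-point ratios $d(x,y)/d(x,z)$, including their limit values $0$ and $\infty$.

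Under the Exponential Time Hypothesis, this condition is sharp. Adding any one non-anchored ratio, such as $d(x,y)/d(z,w)$, produces queries with unbounded time exponents, even for a bounded expansion constant and a polynomial aspect ratio.

## 1. The proximity query problem and overview of new results

Gray and Moore [13] proposed paired trees as a common method for many problems about distances. The simplest problem is to find a nearest neighbor in $R$ for every point of $Q$. Other problems involve more points. For example, shared neighbor clustering [10] asks how many neighbors $y$ of a point $q$ share at least $k'$ of their $k$ nearest neighbors with $q$.

We ask which of these problems take linear time once the trees are built.

Let $Q,R$ be non-empty finite subsets of a space with a metric $d$. Let $X$ be their disjoint union, so a common point appears twice at distance $0$. Set $n=|X|$ and $[m]=\{1,\dots,m\}$.

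**Definition 1.1** (ratios and anchored ratios). A *ratio* on $m$ points is a function $F=P/P'$ of the distances $d_{ab}$, $1\le a<b\le m$. Here $P,P'$ are non-zero homogeneous polynomials of the same degree with non-negative coefficients.

A sequence of metrics on $[m]$ is *settled* if $d_{ab}/d_{ac}$ converges in $[0,\infty]$ for all distinct $a,b,c$. The ratio $F$ is *anchored* if it converges in $[0,\infty]$ along every settled sequence. ■

Any homogeneous polynomial inequality with terms of both signs can be written as $F\le1$. All ratios on three points are anchored, and so is the cross-ratio $d_{12}d_{34}/(d_{13}d_{24})$. The ratios $d_{12}/d_{34}$ and $d_{12}^2/(d_{13}d_{14})$ are not anchored, see Corollary 6.2.

For a function $\tilde d$ on pairs of points, set $\operatorname{rank}(x,y)=|\{z\in R\mid \tilde d(x,z)\le\tilde d(x,y)\}|$.

**Definition 1.2** (formulas). A *formula* is built from four kinds of atoms:

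- *marks* $x\in Y$, for given subsets $Y\subseteq X$;
- *pair predicates*, which are given Boolean functions of $\tilde d(x,y)$ and $\operatorname{rank}(x,y)$;
- *three-point comparisons* $\tilde d(x,y)\le\beta\,\tilde d(x,z)$, for constants $\beta>0$;
- *tests* $[F(x_1,\dots,x_m)\le\alpha]$, for ratios $F$ and constants $\alpha>0$.

Atoms are combined by Boolean connectives and quantifiers $\exists^{\ge k}z$. The constants $\alpha,\beta$ and the ratios belong to the formula. The marks, the pair predicates and the integer thresholds $1\le k\le n$ belong to the input. A formula is *anchored* if all ratios in its tests are anchored. ■

**Definition 1.3** ($\epsilon$-interpretation). Fix a rational $\epsilon\in(0,1)$. An *$\epsilon$-interpretation* consists of one symmetric function $\tilde d$ with $d/(1+\epsilon)\le\tilde d\le(1+\epsilon)d$, and one relation for each subformula, subject to the following rules.

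(a) Marks, pair predicates, three-point comparisons and connectives are evaluated exactly, using $\tilde d$.

(b) A test is false if two of its points are at distance $0$. Otherwise it is true when $F\le\alpha$ and false when $F\ge(1+\epsilon)\alpha$, where $F$ is evaluated on $d$.

(c) The relation for $\exists^{\ge k}z\,\psi$ is true when at least $k$ points $z$ satisfy the relation for $\psi$. It is false when at most $(1-\epsilon)k$ points do. ■

A quantifier with $k\le1/\epsilon$ is exact. In particular, the ordinary quantifiers $\exists,\forall$ are available.

**Problem 1.4** (proximity query). Fix $\epsilon$ and a formula $\varphi(x_1,\dots,x_m)$. The input also includes functions $w_a,\kappa_{ab}$ with values in a commutative semiring. For one $\epsilon$-interpretation and all $x_1\in X$, compute
$$\Phi(x_1)=\bigoplus_{\substack{x_2,\dots,x_m\in X\\ \varphi(x_1,\dots,x_m)}}\ \bigotimes_a w_a(x_a)\otimes\bigotimes_{a\ne b}\kappa_{ab}\big(\tilde d(x_a,x_b),\operatorname{rank}(x_a,x_b)\big).\qquad ■$$

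Suitable semirings give decision, counting, weighted summation and minimization. The two main results form a dichotomy.

- **Theorem 5.5.** For given trees on sets of bounded doubling dimension, Problem 1.4 takes time $O(n)$ for every fixed anchored formula and fixed $\epsilon$.
- **Theorem 6.6.** Under the Exponential Time Hypothesis (ETH), any one non-anchored ratio gives formulas of quantifier depth $r$ that need time $n^{\Omega(r)}$, for all sufficiently small $\epsilon$.

Section 2 reviews past work. Sections 3 and 4 prepare the geometric and combinatorial tools. Section 5 gives the algorithm, and Section 6 proves the lower bound.

## 2. Review of past work and challenges for queries on many points

**Queries on pairs of points.** Cover trees were introduced in [3]. Ram et al. [17] claimed linear time bounds for paired cover trees. Curtin et al. [7] analyzed a general traversal with extra imbalance parameters. Elkin and Kurlin [11] pointed out gaps in [17] and stated a traversal bound through $|Q|$, the height of $\mathcal T(R)$ and a joint imbalance of the trees. This imbalance can be quadratic in $n$.

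For approximate questions about pairs, well-separated pair decompositions [5, 14] avoid the aspect ratio. Greedy trees can also be merged in linear time [6]. Section 3 adapts these standard ideas to compressed cover trees.

**Queries on many points.** Multi-tree algorithms [13, 16] subdivide tuples of cells until the distances are nearly constant. The number of resulting boxes is superlinear even for $R=\{1,\dots,n\}$. Consider tuples with $x_2=x_1+1$, $x_4=x_3+1$, and so on. A box $A_1\times\dots\times A_m$ containing two different choices of one such pair also contains a tuple where that pair is at distance at least $2$. Hence at least $(n-1)^{\lfloor m/2\rfloor}$ boxes are needed. A near linear algorithm is known for the particular problem of approximately matching a fixed pattern [1].

**Logical queries.** First-order formulas can be checked in linear time on graphs given with a contraction sequence of bounded width [4]. Section 4 follows that work and its formulation through local types [12]. We borrow from them the splitting of tuples into connected groups and the doubling of a radius at each quantifier. These results do not cover large thresholds $k$. The extension [2] handles a count that is not nested.

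The approximate quantifiers of Definition 1.3 follow Dreier and Rossmanith [9], and the use of semirings follows Toruńczyk [20]. Both papers concern sparse structures, while distance comparisons define dense relations.

**The need for a tolerance.** Take two copies of $\{1,\dots,n\}$ with all cross distances equal to $2n$, except possibly one equal to $2n-1$. Every choice gives a metric of bounded doubling dimension. A deterministic exact algorithm may need all $n^2$ cross distances to detect the exception. Similar examples appear in [14].

**The main novelty** of this paper has two parts. The first is a rounding of counters whose error does not grow with the height of the trees. It allows nested quantifiers with arbitrary thresholds. The second is the classification of all polynomial ratios. Three-point ratios are among Sinha's coordinates [19] on the Fulton–MacPherson compactification of a configuration space. This motivates Definition 1.1, although we use no results about that space.

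## 3. Compressed cover trees and their skeleton of linear size

We use a real RAM. A distance, a semiring operation, a value of a given function, and a conversion between a level $i$ and a scale $2^i$ each cost $O(1)$. In Sections 3–5, hidden constants depend only on the formula, on $\epsilon$ and on the doubling dimensions of $Q,R$.

**Definition 3.1** (compressed cover tree [11, Section 3]). A *compressed cover tree* $\mathcal T(R)$ is a rooted tree on $R$ with integer levels $l(p)$ satisfying two conditions.

(a) A child $q$ of $p$ has $l(q)<l(p)$ and $d(q,p)\le2^{l(q)+1}$.

(b) Distinct points of $C_i=\{p\mid l(p)\ge i\}$ are at distance greater than $2^i$.

As in [11], the children of each node are stored in decreasing order of levels. We treat the level of the root as $+\infty$. ■

We need the dimension only through the standard *packing property*: for each fixed $t$, a ball of radius $t2^i$ contains $O(1)$ points of $C_i$ in either tree. A bounded minimized expansion constant also gives this property [11, Section 3].

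For $x\in X$, let $x^i$ be the first node of level at least $i$ on the path from $x$ to its root. We call $x^i$ the *center* of $x$ at level $i$. Points with the same center form a *cell*. Define the pseudometric
$$\delta_i(x,y)=2^{-i}d(x^i,y^i).$$

**Lemma 3.2** (monotonicity). We have $|d(x,y)-2^i\delta_i(x,y)|\le4\cdot2^i$ and
$$\delta_{i-1}(x,y)-4\ge2(\delta_i(x,y)-4).$$
Hence, for $\rho\ge4$ and $j\le i$, the inequality $\delta_j(x,y)\le\rho$ implies $\delta_i(x,y)\le\rho$.

*Proof.* Definition 3.1(a) gives $d(x^{i-1},x^i)\le2^i$. Summing gives $d(x,x^i)\le2^{i+1}$. Apply the triangle inequality. □

Fix $\eta\in(0,1]$ and set $L=8/\eta$. If $d(x,y)=0$, set $\tilde d(x,y)=0$. Otherwise set $\tilde d(x,y)=d(x^t,y^t)$, where $t$ is the largest level with $\delta_t(x,y)>L$. Lemma 3.2 gives $|d-\tilde d|\le\eta\tilde d/2$, so
$$d/(1+\eta)\le\tilde d\le(1+\eta)d.\tag{1}$$

Fix a constant $M\ge L$, to be chosen in Section 5.

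**Definition 3.3** (skeleton). A *block* $B$ is a set of centers at some level $i$. Write $X_B$ for the union of their cells and $\delta_B$ for $\delta_i$. The *skeleton* is the following rooted tree of blocks.

The root block consists of the two roots, at a level above all finite levels where $\delta_i\le1$. For a block $B$ at level $i$, choose the *next level* $j$ as follows.

- If $|B|\ge3$, then $j=i-1$.
- If $|B|\le2$, then $j$ is the largest level below $i$ of a child of a point of $B$.

Add to $B$ all children at level $j$ of its points, and join two centers when their distance is at most $M2^j$. The connected components, taken at level $j$, are the children of $B$.

If $|B|\le2$ and no such $j$ exists, then $X_B=B$ and the block is *terminal*. Its children are *leaves*, one for each point. A leaf has no level, and its only point is its own center. ■

The sets $X_{B'}$ of the children $B'$ partition $X_B$. By Lemma 3.2, for a non-leaf block at level $i$,
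$$x\in X_B,\ z\notin X_B\quad\Longrightarrow\quad\delta_i(x,z)>M.\tag{2}$$

**Lemma 3.4** (size of the skeleton). We have $\sum_B|B|=O(n)$. In time $O(n)$, one can build the skeleton, find all cell sizes, and list the neighbors of every center within $\delta_B$-distance $M$.

*Proof.* There are $n$ leaves and at most $n$ terminal blocks. Every other block with $|B|\le2$ introduces a new center at its next level, so there are at most $n$ such blocks.

Let $p$ belong to a block at level $i$ with $|B|\ge3$. By connectivity, three centers of $B$ lie within distance $2M2^i$ of $p$. Two of them, say $u,u'$ with $l(u)\le l(u')$, belong to the same tree. Then $2^{l(u)}<d(u,u')\le4M2^i$, so
$$i\le l(u)<i+\log_2(4M).$$
Charge $(p,i)$ to $u$. Each $u$ is charged from $O(1)$ levels, and by $O(1)$ centers at each level due to packing. A pair $(p,i)$ occurs in at most one block. This proves the size bound.

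By packing, a center has $O(1)$ neighbors and $O(1)$ children at one level. By Lemma 3.2, neighbors at the next level come from equal or neighboring centers of $B$. So the children of $B$ and their lists are found in time $O(|B|)$. Cell sizes are summed from the leaves. □

Let $K\ge1$ be such that all constants $\beta$ in use lie in $[1/K,K]$. Set $\rho_0=4+4K(L+4)$.

**Lemma 3.5** (local evaluation). Let $B$ have level $i$ and next level $j$, and let $x,y,z\in X_B$. The following are computable in time $O(1)$ from the centers at level $j$ alone.

(a) The value $\tilde d(x,y)$, if $\delta_i(x,y)\le M$ and $\delta_j(x,y)>L$.

(b) The comparison $\tilde d(x,y)\le\beta\tilde d(x,z)$, if $\delta_i(x,y),\delta_i(x,z)\le M$ and one of $\delta_j(x,y),\delta_j(x,z)$ exceeds $\rho_0$.

(c) The value $\operatorname{rank}(x,y)$, if $\delta_i(x,y)\le(M-20)/4$ and $\delta_j(x,y)>\rho_0$.

In a terminal block, these values are computable from the points themselves, without the conditions on $\delta_j$.

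*Proof.* (a) Let $t\ge j$ be the level defining $\tilde d(x,y)$. If $\delta_i(x,y)>L$, then $i\le t\le i+\log_2M$ by Lemma 3.2, and we follow parent links. Otherwise $t<i$. The centers do not change at levels in $(j,i]$. So the answer is $d(x^i,y^i)$ if $\delta_{j+1}(x,y)>L$, and $d(x^j,y^j)$ if not. In a terminal block, the case $\delta_i(x,y)\le L$ gives $\tilde d(x,y)=d(x,y)$.

(b) If both values of $\delta_j$ exceed $L$, use (a). Otherwise (1) shows that one value of $\tilde d$ is at most $2(L+4)2^j$. The other exceeds $(\rho_0-4)2^{j-1}=2K(L+4)2^j$. This decides the comparison. In a terminal block, use (a) directly.

(c) Every point $z$ counted by the rank has $d(x,z)\le4d(x,y)$. Hence $\delta_i(x,z)\le4\delta_i(x,y)+20\le M$. By (2), such points lie in $O(1)$ cells of children of $B$, found from the neighbor list of $x^i$. By (b), each cell of $R$ is counted entirely or not at all. Add the relevant sizes. □

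## 4. Summaries of tuples and other tools for formulas

For a non-empty set $U$ of variables, a *tuple in $B$* is an assignment $x_U\in X_B^U$. Fix a radius $4\le\rho\le M$, and join $a,b\in U$ when $\delta_B(x_a,x_b)\le\rho$. The connected components give the *$\rho$-components* of the tuple. A tuple with one component is *$\rho$-linked*. Every tuple in the root block is linked.

If $B$ is not a leaf, distribute the entries among the children of $B$ and take the $\rho$-components there. These subtuples are the *$\rho$-parts* of $x_U$. By Lemma 3.2, each part lies in one component. If $B$ has next level $j$, then entries of different parts have $\delta_j>\rho$.

**Definition 4.1** (summary). Let $V$ be a set of variables with $|V|\rho\le(M-20)/4$. A *summary* of radius $\rho$ assigns a *state* $s_B(x_U)$ to every $\rho$-linked tuple with $U\subseteq V$ in every block $B$, subject to two conditions.

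(a) A state records $B$, $U$, the centers of all entries, and $O(1)$ further bits.

(b) In a leaf, the state is computable in time $O(1)$. In any other block, it is computable in time $O(1)$ from the states of the parts.

The summary *decides* a relation on $X^V$ if the state of $x_V$ in the root block determines its truth value. ■

A *transition* is a set of states of parts together with the resulting state. All states and transitions that occur can be listed from the leaves upward in time $O(n)$.

Indeed, a set of states in children of $B$ occurs exactly when their variable sets are disjoint, no two of them are joined within a child, and their union is linked in $B$. These conditions depend only on the centers. Store each state and transition at the center of its first variable. All other centers involved are in the neighbor list of that center, so it stores $O(1)$ items. Lemma 3.4 gives the bound.

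For any tuple in $B$, linked or not, let $\hat s_B(x_U)$ be the set of states of its components. Definition 4.1 has the following consequence.

> $(*)$ Suppose that a tuple is cut into subtuples, each lying in one child block and being a union of $\rho$-parts. Then $\hat s_B$ of the tuple is computable in time $O(1)$ from the values $\hat s$ of these subtuples in their child blocks.

Below we assume that $M$ is large enough for all radii and variable sets that occur.

**Lemma 4.2** (Boolean operations). The radius and the variable set of a summary can be enlarged without changing the decided relation. Boolean combinations of decided relations are decided by summaries.

*Proof.* For a larger radius and variable set, record the centers of $x_U$ together with $\hat s_B(x_{U\cap V})$. The new parts, restricted to $V$, are unions of old parts, so $(*)$ applies. For a Boolean combination, pass to a common radius and variable set, and record all the states together. □

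**Lemma 4.3** (atoms). Marks, pair predicates and three-point comparisons are decided by summaries of radius $\rho_0$.

*Proof.* Let $V$ be the variables of the atom. A state records the centers and, when $U=V$, the truth value. In a leaf, evaluate the atom in the parent terminal block. If $x_V$ has one part, copy the value. If it has several parts, the first argument $x$ is separated from another argument, and Lemma 3.5 gives the value. □

**Lemma 4.4** (anchored tests). Let $F$ be anchored and $\alpha,\epsilon>0$. There are $\eta>0$ and a Boolean combination of three-point comparisons with the following property. For every metric $d$ on $[m]$ and every symmetric $\tilde d$ satisfying (1), the combination is true if $F(d)\le\alpha$ and false if $F(d)\ge(1+\epsilon)\alpha$.

*Proof.* For an integer $N$, take $\eta=1/N$ and all comparisons with $\beta\in\{1/N,2/N,\dots,N\}$. Accept a pattern of outcomes if it arises from some pair $(d,\tilde d)$ with $F(d)\le\alpha$.

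Suppose that this rule fails for every $N$. Then one pattern arises from metrics $d_N,d'_N$ with $F(d_N)\le\alpha$ and $F(d'_N)\ge(1+\epsilon)\alpha$. Corresponding three-point ratios of $\tilde d_N,\tilde d'_N$ either both exceed $N$ or differ by at most $1/N$.

Pass to a subsequence on which both sequences of metrics are settled. Their three-point ratios have the same limits, so the interleaved sequence is settled. But $F$ does not converge along it, a contradiction. □

## 5. A linear time algorithm for all anchored queries

To handle $\exists^{\ge k}$, a state must remember a count up to $k$ in $O(1)$ bits. We will count in units comparable to $\epsilon k$. A count may grow by much less than one unit at each of many levels, so independent rounding loses too much. Moreover, many tuples share a state, and the same rounding must serve all of them.

Lemma 5.1 passes the rounding errors from the root toward the leaves. Its priority rule resembles the seniority rule in the determinization of automata [18].

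**Lemma 5.1** (rounding along all paths). Suppose that each node $\tau$ of a rooted forest has a set $\operatorname{Reg}(\tau)$ of at most $\omega$ *registers*. For each node $\tau$ with parent $\tau'$, we are given a map $\mu_\tau:\operatorname{Reg}(\tau')\to\operatorname{Reg}(\tau)$ and numbers $b_\tau(A)\ge0$ for $A\in\operatorname{Reg}(\tau')$.

In time $O(\omega)$ per node, one can find integers $\tilde b_\tau(A)\ge0$ with the following property. For every downward path $\tau_0,\dots,\tau_t$, every $A_0\in\operatorname{Reg}(\tau_0)$ and $A_j=\mu_{\tau_j}(A_{j-1})$,
$$\Big|\sum_{j=1}^t\big(b_{\tau_j}(A_{j-1})-\tilde b_{\tau_j}(A_{j-1})\big)\Big|<\omega.$$

*Proof.* We give every register a *carry* $e\in[0,1)$ and order the registers of every node. At a root, take zero carries and any order. For a node $\tau$ with parent $\tau'$, set
$$\tilde b_\tau(A)=\lfloor e(A)+b_\tau(A)\rfloor.$$
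For each register in the image of $\mu_\tau$, take its first preimage $A$, and let its carry be the fractional part of $e(A)+b_\tau(A)$. Order these registers by their first preimages. Put the remaining registers after them, with zero carries.

Call step $j$ *ordinary* if $A_{j-1}$ is the first preimage of $A_j$. The error at an ordinary step equals $e(A_j)-e(A_{j-1})$. At any other step, the error differs from this expression by less than $1$.

The position of $A_j$ in its order is at most the position of its first preimage. So the position never increases along the path, and it strictly decreases at each step that is not ordinary. There are at most $\omega-1$ such steps. The differences of carries telescope to a number of absolute value less than $1$. □

**Lemma 5.2** (counting quantifier). Suppose that a summary $s$ of radius $\rho$ decides $\psi(x_V,z)$, where $V\ne\emptyset$. For any $k$, one can build in time $O(n)$ a summary of radius $2\rho$ deciding a relation for $\exists^{\ge k}z\,\psi$ as in Definition 1.3(c). The hidden constants do not depend on $k$.

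*Proof.* **Exact counters.** Let $x_U$, $U\subseteq V$, be $2\rho$-linked in $B$. Call $\tau=\hat s_B(x_U)$ its *base state*. By $(*)$, base states form a summary of radius $2\rho$.

A point $z\in X_B$ is *near* $x_U$ if $\delta_B(z,x_a)\le\rho$ for some $a\in U$. Let $\Gamma(\tau)$ consist of all values $\hat s_B(x'_U,z)$, where $x'_U$ has the same centers as $x_U$ and $z$ is near. This set has size $O(1)$ and is found from the lists of states of $s$.

The registers of $\tau$ are the subsets $A\subseteq\Gamma(\tau)$. Let $\omega=O(1)$ bound their number, and set
$$f_B(x_U,A)=|\{z\text{ near }x_U\mid \hat s_B(x_U,z)\in A\}|.$$

Let $x_{U_1},\dots,x_{U_t}$ be the $2\rho$-parts, with base states $\tau_1,\dots,\tau_t$ in child blocks $B_1,\dots,B_t$. A point near a part in its child block is near $x_U$ in $B$. By the triangle inequality, no point is near two parts.

Suppose that $z$ is near part $j$. By $(*)$, the value $\hat s_B(x_U,z)$ is determined by $\hat s_{B_j}(x_{U_j},z)$ and the other base states. This defines a map $\pi_j:\Gamma(\tau_j)\to\Gamma(\tau)$ depending only on $\tau_1,\dots,\tau_t$. Therefore
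$$f_B(x_U,A)=\sum_{j=1}^t f_{B_j}(x_{U_j},\pi_j^{-1}A)+b(\tau_1,\dots,\tau_t;A).\tag{3}$$

Here $b$ counts the relevant points that are near $x_U$ but near no part. Such a point forms a $\rho$-part by itself. So $\tau_1,\dots,\tau_t$ and the one-variable state of $z$ in its child block determine whether $z$ is counted. One upward pass finds the number of points in each one-variable state. After this pass, each value of $b$ takes time $O(1)$.

**Rounded counters.** Set
$$u=\frac{\epsilon k}{4|V|(\omega+1)}.$$
Every base state outside the root block has exactly one transition in which it is the only part. These transitions form a forest with $O(n)$ nodes. Apply Lemma 5.1 to it, with the maps $A\mapsto\pi_1^{-1}A$ and the numbers $b/u$.

For transitions with $t\ge2$, set $\tilde b=\lfloor b/u\rfloor$. At leaves, set $\tilde f=\lfloor f/u\rfloor$. Elsewhere define $\tilde f$ by (3) with $\tilde b$ in place of $b$.

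Expand (3) from the root block for a tuple $x_V$ and one register. The tree of successive parts has at most $|V|$ leaves and $|V|-1$ branching nodes. Each of them contributes an error of less than one unit. The remaining steps form at most $2|V|-1$ paths of the forest. By Lemma 5.1, each path contributes less than $\omega$ units. Hence
$$|u\tilde f-f|<2|V|(\omega+1)u=\epsilon k/2.\tag{4}$$

**The new states.** The integer $T=\lceil(1-\epsilon/2)k/u\rceil$ does not depend on $k$. The new state consists of the base state and the values $\min(\tilde f,T)$ for all registers. All terms in the recurrence are non-negative, so truncated values are determined by the truncated values of the parts. Thus we have a summary.

In the root block every point is near. Let $A$ consist of the states in $\Gamma(\tau)$ for which $\psi$ is true, and accept when $\tilde f(x_V,A)\ge T$. By (4), we accept if $f\ge k$ and reject if $f\le(1-\epsilon)k$. □

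**Lemma 5.3** (aggregation). Given a summary of radius at least $\rho_0$ deciding $\varphi(x_1,\dots,x_m)$, all values $\Phi(x_1)$ are computable in time $O(n)$.

*Proof.* The *weight* of a tuple $x_U$ is the product of the factors in Problem 1.4 whose variables all belong to $U$. Let $W(\tau)$ be the sum of the weights of tuples with state $\tau$. In leaves, evaluate it directly.

For a transition $(\tau_1,\dots,\tau_t)\to\tau$, let $\chi$ be the product of all factors $\kappa_{ab}$ between different parts. By Lemma 3.5, it depends only on the transition and takes time $O(1)$. Tuples with the states $\tau_j$ can be chosen independently, so
$$W(\tau)=\bigoplus_{(\tau_1,\dots,\tau_t)\to\tau}\chi\otimes W(\tau_1)\otimes\dots\otimes W(\tau_t).\tag{5}$$

Next define $\Lambda$ downward on the states containing variable $1$. In the root block, $\Lambda(\tau)=1$ for accepting states on all $m$ variables, and $\Lambda(\tau)=0$ otherwise. Elsewhere set
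$$\Lambda(\tau_1)=\bigoplus_{(\tau_1,\dots,\tau_t)\to\tau}\Lambda(\tau)\otimes\chi\otimes W(\tau_2)\otimes\dots\otimes W(\tau_t),$$
where the sum runs over the transitions having $\tau_1$ as a part.

Then $\Phi(x)$ is the sum of $\Lambda(\tau)\otimes W(\tau)$ over the states of the leaf $x$ that contain variable $1$. Indeed, expanding this sum lists every accepted tuple with $x_1=x$ exactly once, through its unique tree of parts. Both passes take constant time per transition. □

**Algorithm 5.4** (proximity query on paired trees).

1. Replace each test by the combination from Lemma 4.4, together with pair predicates saying that all its distances are positive.
2. Choose $\eta\le\epsilon$ small enough for all tests, and define $L,K,\rho_0$ as in Section 3.
3. Let $r$ be the quantifier depth, and let $v$ be the number of variables plus one. Build the skeleton for $M=4v2^r\rho_0+20$.
4. Build summaries for all subformulas by Lemmas 4.2, 4.3 and 5.2. Add a dummy free variable when there is none.
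5. Return the values found by Lemma 5.3.

**Theorem 5.5** (linear time for anchored queries). Fix $\epsilon\in(0,1)$ and an anchored formula. Given compressed cover trees on $Q$ and $R$, Algorithm 5.4 solves Problem 1.4 in deterministic time $O(|Q|+|R|)$. The hidden constant depends only on the formula, on $\epsilon$ and on the doubling dimensions of $Q,R$.

*Proof.* All radii are at most $2^r\rho_0$, so $M$ satisfies the requirement of Definition 4.1. By (1) and Lemmas 4.2–4.4 and 5.2, the function $\tilde d$ and the decided relations form an $\epsilon$-interpretation. The skeleton, each of the $O(1)$ summaries, and the aggregation take time $O(n)$. □

For $k\le|R|$, let $\mathrm{NN}_k(x)$ consist of all $y\in R$ such that $\tilde d(x,y)$ is at most the $k$-th smallest value of $\tilde d(x,\cdot)$ on $R$.

**Corollary 5.6** (neighbor statistics in time independent of $k$). Under the assumptions of Theorem 5.5, each of the following is computable for all $q\in Q$ in total time $O(n)$, for arbitrary $k,k'$.

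(a) The distance to the $k$-th nearest neighbor in $R$, within the factor $1+\epsilon$.

(b) The sum of given weights over $\mathrm{NN}_k(q)$.

(c) The number of $y\in\mathrm{NN}_k(q)$ with $|\mathrm{NN}_k(q)\cap\mathrm{NN}_k(y)|\ge k'$.

(d) Whether every set $\{z\mid\tilde d(z,y)\le\tilde d(z,y')\}$ with $y,y'\in R$ that contains $q$ also contains at least $k'$ points of $R$. This tests the metric halfspace depth [8].

In (c) and (d), the threshold $k'$ has the tolerance of Definition 1.3(c).

*Proof.* For (a), minimize $\tilde d(q,y)$ over $y\in R$ with $\operatorname{rank}(q,y)\ge k$. A point $y\in R$ belongs to $\mathrm{NN}_k(x)$ exactly when $\tilde d(x,y)\le\tilde d(x,z)$ for all $z\in R$ with $\operatorname{rank}(x,z)\ge k$. So all four tasks are instances of Problem 1.4 without tests. □

## 6. A lower bound for every ratio that is not anchored

We show that a non-anchored ratio can check whether two small scales in different places are equal. This check is enough to encode any graph.

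Fix a settled sequence of metrics on $[m]$. A set $S\subseteq[m]$ with $|S|\ge2$ is a *cluster* if $S=[m]$ or $\operatorname{dist}(S,[m]\setminus S)/\operatorname{diam}S\to\infty$.

Any two clusters are nested or disjoint. Otherwise points $a\in S\cap S'$, $b\in S\setminus S'$ and $c\in S'\setminus S$ would give both $d_{ab}/d_{ac}\to0$ and $d_{ac}/d_{ab}\to0$.

The *children* of a cluster are its maximal proper subclusters and its remaining single points. Let $S_{ab}$ be the smallest cluster containing $a\ne b$.

**Lemma 6.1** (scales of clusters). There are sequences of scales $t_S$ and constants $\sigma_{ab}>0$ such that
$$d_{ab}=(\sigma_{ab}+o(1))\,t_{S_{ab}},\qquad t_S/t_{S'}\to0\ \text{ for }S\subsetneq S'.$$
The numbers $\sigma_{ab}$ with $S_{ab}=S$ define a metric on the children of $S$.

*Proof.* The points $c$ for which $d_{ac}/d_{ab}$ stays bounded form a cluster, because this ratio tends to infinity for all other $c$. This cluster lies in every cluster containing $a,b$, so it equals $S_{ab}$. In particular, $\operatorname{diam}S_{ab}=O(d_{ab})$.

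If $S_{ab}=S_{ac}$, then $d_{ab}/d_{ac}$ has a finite positive limit. The pairs with $S_{ab}=S$ are the edges of a connected complete multipartite graph. So we can take $t_S$ to be the distance of any one such pair. Children of $S$ have diameter $o(t_S)$. Hence $\sigma_{ab}$ depends only on the children containing $a,b$, and the triangle inequality passes to the limit. □

Rescale the metrics so that $t_{[m]}=1$. For a ratio $F$, set
$$g(t)=F\big((\sigma_{ab}t_{S_{ab}})_{a<b}\big).$$
This is a quotient of polynomials with non-negative coefficients in the scales of proper clusters. Since the coefficients of $F$ are non-negative, $F(d)/g(t)\to1$ along the sequence.

**Corollary 6.2** (examples). Every ratio on three points is anchored.

For a monomial $\prod d_{ab}^{e_{ab}}$ with integer exponents of sum $0$, set $e(S)=\sum_{\{a,b\}\subseteq S}e_{ab}$. This monomial is anchored if and only if no nested or disjoint sets $S,S'$ have $e(S)>0>e(S')$.

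*Proof.* Three points have at most one proper cluster. So $g$ has at most one variable and converges as this variable tends to $0$.

For a monomial, $g$ is a constant times $\prod_S(t_S/t_{\operatorname{parent}(S)})^{e(S)}$, taken over proper clusters. The product converges if no two exponents have opposite signs. Conversely, given $S,S'$ as above, take ultrametrics whose only proper clusters are $S,S'$. Let their two relative scales tend to $0$ at alternating speeds. The sequence is settled, but the product has both limit points $0$ and $\infty$. □

Let $H$ be the open convex cone of vectors $h$ indexed by proper clusters such that $h_S>h_{S'}$ for $S\subsetneq S'$, with the convention $h_{[m]}=0$.

**Lemma 6.3** (a test that detects a scale). If $F$ is not anchored, then there are clusters and metrics $\sigma$ as above, constants $\alpha,\epsilon_0>0$, and a Boolean function $Z$ on $H$, invariant under positive scaling, with these properties.

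(a) For all sufficiently large $\lambda$ and all integer $h\in H$, the value of $F$ on the distances $\sigma_{ab}\lambda^{-h_{S_{ab}}}$ is at most $\alpha$ if $Z(h)$ is true, and at least $(1+\epsilon_0)\alpha$ otherwise.

(b) For some proper cluster $S^*$, the function $Z$ does not depend on the coordinates of clusters strictly inside $S^*$.

(c) Let $e$ be the unit vector of the coordinate $S^*$. There are an integer vector $h^\circ\in H$, a sign $\varsigma=\pm1$ and $\xi_0>0$ such that, for $0<\xi<\xi_0$,
$$h^\circ+\varsigma\xi e\in H\quad\text{and}\quad Z(h^\circ+\varsigma\xi e)\ne Z(h^\circ).$$

*Proof.* Take a settled sequence along which $F$, and hence $g$, does not converge. For a positive vector $c$ and $h\in H$, set
$$G_c(h)=\lim_{\lambda\to\infty}g\big((c_S\lambda^{-h_S})_S\big)\in[0,\infty].$$
Let $E$ be the finite set of differences of exponent vectors of all monomials in $g$.

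If $t^\nu$ converges in $[0,\infty]$ for every $\nu\in E$, then these limits determine the limit of $g(t)$. To see this, divide the numerator and denominator by a dominant monomial. In particular, $G_c(h)$ depends only on $c$ and on the signs of $\langle\nu,h\rangle$ for $\nu\in E$.

We claim that some $G_c$ is not constant. For a generic $h$, the numerator and denominator each have one leading monomial, so $G_c(h)$ does not depend on $c$. If the claim fails, all functions $G_c$ therefore equal one constant $\gamma$.

Pass to a subsequence along which $g(t)\to\gamma'\ne\gamma$ and all numbers $\langle\nu,-\ln t\rangle$ converge in $[-\infty,\infty]$. Let $W$ be the span of those $\nu$ whose limits are finite. The orthogonal projection of $-\ln t$ to $W$ converges to a vector $z$.

Let $h$ be the projection of $-\ln t$ to $W^\perp$ for one sufficiently late term. Then $h\in H$, because the gaps between coordinates of nested clusters tend to infinity. Also, $\langle\nu,h\rangle$ is zero for finite limits and has the sign of the limit otherwise. For $c_S=\exp(-z_S)$, each $(c\lambda^{-h})^\nu$ thus has the same limit as $t^\nu$. Hence $G_c(h)=\gamma'$, a contradiction.

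Choose a non-constant $G=G_c$, and replace $\sigma_{ab}$ by $c_{S_{ab}}\sigma_{ab}$, where $c_{[m]}=1$. The function $G$ has finitely many values. Choose $\alpha$ strictly between two consecutive values, and let $Z(h)$ mean that $G(h)<\alpha$. For integer $h$, any two distinct monomial values at $t=\lambda^{-h}$ differ by a factor of at least $\lambda$. So the convergence to $G(h)$ is uniform over integer vectors, which proves (a).

Call a coordinate *essential* if $Z$ differs at two points of $H$ that differ only in this coordinate. Any two points of an open convex set are joined within it by finitely many segments parallel to the axes. So an essential coordinate exists. Let $S^*$ be an essential cluster that is minimal by inclusion. Applying the same fact to the slices of $H$ in which only coordinates strictly inside $S^*$ vary proves (b).

On some segment parallel to $e$, the function $Z$ is non-constant and has finitely many intervals of constancy, possibly including single points. This gives a real vector $h^\circ$ as in (c). The property in (c), for some $\xi_0$, depends only on the signs of $\langle\nu,h^\circ\rangle$. Each non-empty sign region in $H$ is a relatively open rational cone, so it contains an integer vector. □

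We now construct the hard spaces. For every cluster $S$, choose one child, taking the child that contains $S^*$ when $S\supsetneq S^*$. Glue the metric spaces of children of all clusters by identifying the chosen children to one point $o$. Distances between different pieces are measured through $o$. The result is a finite metric space $(\Sigma,\sigma)$, which we use as an alphabet.

Let $R=\Sigma^D$, with positions numbered from $0$. Write $\operatorname{lcp}(x,y)$ for the length of the longest common prefix, with $\operatorname{lcp}(x,x)=\infty$. For $x\ne y$, set
$$d(x,y)=\sigma(x_j,y_j)\lambda^{-j},\qquad j=\operatorname{lcp}(x,y).$$
Here $\lambda$ satisfies Lemma 6.3(a) and $\sqrt\lambda>4\sigma_{\max}/\sigma_{\min}$, where the extremes are taken over distinct letters.

**Lemma 6.4** (the string space). The function $d$ is a metric with expansion constant at most $|\Sigma|$ and aspect ratio $|R|^{O(1)}$. After decreasing $\epsilon_0$ independently of $D$, every $\epsilon$-interpretation with $\epsilon\le\epsilon_0$ has these properties.

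(a) The value $\tilde d(x,y)$ determines $j=\operatorname{lcp}(x,y)$ and, for $x\ne y$, the letter distance $\sigma(x_j,y_j)$.

(b) We have $\operatorname{lcp}(x,y)\ge\operatorname{lcp}(x,z)$ if and only if $\tilde d(x,y)\le\sqrt\lambda\,\tilde d(x,z)$.

*Proof.* Let $j=\operatorname{lcp}(x,z)$. If $\operatorname{lcp}(x,y)<j$, then $d(x,y)\ge d(x,z)$. Otherwise the triangle inequality follows from that of $\sigma$ at position $j$.

Suppose that the closed ball of radius $2t$ at $x$ contains other points, and let $j$ be the least value of $\operatorname{lcp}(x,\cdot)$ in it. Then $t\ge\sigma_{\min}\lambda^{-j}/2\ge\sigma_{\max}\lambda^{-j-1}$. So the ball of radius $t$ contains all strings sharing the first $j+1$ letters of $x$. The sizes of the two balls differ by a factor of at most $|\Sigma|$.

The aspect ratio is $O(\lambda^D)$. Distinct positive values of $d$ differ by a factor bounded away from $1$, which gives (a). The choice of $\lambda$ gives (b). □

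A tuple $y_1,\dots,y_m$ *realizes* an integer vector $h\in H$ if each pair has $\operatorname{lcp}(y_a,y_b)=h_{S_{ab}}$ and letter distance $\sigma_{ab}$. By Lemma 6.3(a), the test $[F\le\alpha]$ on such a tuple equals $Z(h)$.

A fixed formula $\operatorname{Shape}$ says that a tuple realizes some $h$. It requires:

- distinct strings with the letter distances $\sigma_{ab}$;
- $\operatorname{lcp}(y_a,y_b)=0$ whenever $S_{ab}=[m]$;
- for distinct $a,b,c$, that $\operatorname{lcp}(y_a,y_b)\ge\operatorname{lcp}(y_a,y_c)$ holds exactly when $S_{ab}\subseteq S_{ac}$.

These conditions suffice because the pairs with the same $S_{ab}$ form a connected graph.

Another fixed formula $\operatorname{Node}(x,f,y,y')$ says that the pairs $(x,f)$ and $(y,y')$ have the same longest common prefix:
$$\operatorname{lcp}(x,y),\ \operatorname{lcp}(x,y')\ge\operatorname{lcp}(x,f),\qquad\operatorname{lcp}(y,x),\ \operatorname{lcp}(y,f)\ge\operatorname{lcp}(y,y').$$

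Call the indices in $S^*$ *inner* and the others *outer*. Fix $a^*,b^*$ with $S_{a^*b^*}=S^*$, and define
$$\operatorname{Test}(x,f;y_{\rm out})=\exists y_{\rm in}\ \big(\operatorname{Shape}(y)\wedge[F(y)\le\alpha]\wedge\operatorname{Node}(x,f,y_{a^*},y_{b^*})\big).$$

Let $\theta=h^\circ_{S^*}$, and let $\theta'<\theta$ be the coordinate of the parent of $S^*$. Fix an integer $C>\max(\theta/\xi_0,\theta'+2)$. For any $\ell\ge1$, set
$$s_0=C\ell,\qquad D_0=(s_0+\ell)\theta'+1,\qquad D=(s_0+\ell)\max_S h^\circ_S+1.$$
Then $D=O(\ell)$ and $D_0+2\ell<(s_0+1)\theta$. Mark a string as *central* if it starts with $D_0$ letters $o$.

Let $\operatorname{Eq}(x,f,x',f')$ say that $\operatorname{Test}(x,f;y_{\rm out})$ and $\operatorname{Test}(x',f';y_{\rm out})$ agree for all outer tuples of non-central strings.

**Lemma 6.5** (equality of distant scales). Let $x,x'$ be central. Suppose that $\operatorname{lcp}(x,f)=s\theta$ and $\operatorname{lcp}(x',f')=s'\theta$ for integers $s,s'\in(s_0,s_0+\ell]$. Then $\operatorname{Eq}(x,f,x',f')$ holds if and only if $s=s'$.

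*Proof.* Let $s=s'$. In a witness for $\operatorname{Test}(x,f;y_{\rm out})$, all inner strings begin with the first $s\theta$ letters of $x$. Replace this prefix by that of $x'$. Both prefixes are central and the outer strings are not, so all distances are preserved. We obtain a witness for $(x',f')$. The converse is symmetric.

Now let $s\ne s'$. By symmetry, assume that $s'-s$ has the sign $\varsigma$. Since $|s'-s|\theta/s<\xi_0$, the integer vectors
$$h=sh^\circ,\qquad h'=sh^\circ+(s'-s)\theta e$$
belong to $H$ and satisfy $Z(h)\ne Z(h')$. Their coordinates are less than $D$.

Realize $h$ as follows. For each cluster $S\ni a$, put at position $h_S$ of $y_a$ the letter of the child containing $a$. Put $o$ elsewhere. Realize $h'$ in the same way.

The two realizations have the same outer strings $y_{\rm out}$. Their inner strings start with $s\theta$ and $s'\theta$ letters $o$, respectively. Each outer string differs from the inner strings at a position at most $s\theta'<D_0$, so it is non-central.

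Replace the first $s\theta$ letters of the inner strings for $h$ by those of $x$. The resulting tuple satisfies $\operatorname{Shape}$ and $\operatorname{Node}(x,f,\cdot,\cdot)$.

Consider any tuple with these outer strings that satisfies both formulas. Its inner strings are central, so all distances involving an outer index are as above. Every cluster not contained in $S^*$ equals $S_{ab}$ for such a pair. Hence the realized vector agrees with $h$ on these clusters, and $\operatorname{Node}$ makes it agree on $S^*$.

By Lemma 6.3(b), $\operatorname{Test}(x,f;y_{\rm out})=Z(h)$. In the same way, $\operatorname{Test}(x',f';y_{\rm out})=Z(h')$. So $\operatorname{Eq}$ fails. □

**Theorem 6.6** (hardness of every non-anchored ratio). Let $F$ be a ratio that is not anchored. There are $\alpha,\epsilon_0>0$ and sentences $\varphi_k$, $k\ge2$, of quantifier depth $k+O(1)$ with the following properties.

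(a) The only test in $\varphi_k$ is $[F\le\alpha]$, and all quantifiers are ordinary.

(b) From any graph on $N$ vertices, one can build in time $N^{O(1)}$ an input with $Q=R$, including its trees, that has a bounded expansion constant and a polynomial aspect ratio. In every $\epsilon$-interpretation with $\epsilon\le\epsilon_0$, the sentence $\varphi_k$ holds exactly when the graph has a clique of size $k$.

(c) Under ETH, there is $\gamma>0$ such that, for all sufficiently large $k$ and all $\epsilon\le\epsilon_0$, Problem 1.4 for $\varphi_k$ has no deterministic algorithm with time $O(n^{\gamma k})$.

The constants in (a) and (b), and the constant $\gamma$, depend only on $F$.

*Proof.* Label the vertices by binary words of length $\ell=\lceil\log_2N\rceil$, and take $R=\Sigma^D$ as above. Then $|R|=N^{O(1)}$. A compressed cover tree is built in polynomial time [21, Theorem 3.6]. All quantifiers will range over $R$.

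For every ordered pair $(u,v)$ of adjacent vertices, mark one string as an *object*. It starts with $D_0$ letters $o$. The next $2\ell$ letters encode the unordered edge, and one more letter encodes its orientation. All remaining letters are $o$. This object *represents* $u$.

For each $j\in[\ell]$ with $u_j=1$, change the letter of this object at position $(s_0+j)\theta$, and mark the resulting string as a *flag*.

A flag $f$ belongs to an object $x$ exactly when $\operatorname{lcp}(x,f)>D_0+2\ell$. Two objects are opposite orientations of one edge exactly when their common prefix has length $D_0+2\ell$. Both conditions are pair predicates.

Let $\operatorname{Same}(x,x')$ say that for every flag $f$ of $x$ there is a flag $f'$ of $x'$ with $\operatorname{Eq}(x,f,x',f')$, and conversely. By Lemma 6.5, it holds for two objects exactly when they represent the same vertex.

Thus objects $x,y$ represent adjacent vertices exactly when $\operatorname{Same}(x,x')$ and $\operatorname{Same}(y,y')$ hold for some opposite objects $x',y'$. Let $\varphi_k$ say that there are $k$ objects representing pairwise adjacent vertices. This proves (a) and (b).

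Under ETH, there is $\delta>0$ such that 3-colorability of a graph on $p$ vertices cannot be decided in time $O(2^{\delta p})$ [15]. Split its vertices into $k$ nearly equal groups, and join compatible proper colorings of different groups. This gives an instance of $k$-clique with $N\le k3^{\lceil p/k\rceil}$.

An algorithm with time $O(n^{\gamma k})$ would then decide 3-colorability in time $O_k(2^{O(\gamma+1/k)p})$. For a small $\gamma$ and large $k$, this is a contradiction. □

## 7. Conclusions, discussion and further questions

Theorems 5.5 and 6.6 classify the polynomial ratios that can be added to three-point comparisons, assuming ETH. For given trees of bounded doubling dimension, either every fixed approximate query takes linear time, or no single polynomial exponent covers all queries. The deciding property is the behavior of the ratio when points collide.

Elkin and Kurlin [11, Section 7] conjectured a bound for approximate neighbor search involving $\log k$, the imbalance and the aspect ratio. For $Q=R$ with a fixed dimension and a fixed $\epsilon$, Corollary 5.6 computes neighbor distances and nested neighbor statistics without these three terms. We do not obtain their conjectured dependence on $\epsilon$ and the dimension.

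Our bound on the constant in Theorem 5.5 grows as a tower of exponentials in the quantifier depth. So the general algorithm is not practical as stated, and useful classes of formulas with small constants remain to be found. It is also open whether the summaries can be maintained efficiently under insertions and deletions of points.
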